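\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmu}{\underline{\mu}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Exact Rates for the Bregman Forward-Reflected-Backward Method]{Exact Rates for the Bregman Forward-Reflected-Backward Method in Reflexive Banach Spaces}
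\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Bregman distance; forward-reflected-backward method; matrix game; maximal monotone operator; rate of convergence; reflexive Banach space; skew operator}
\subjclass[2020]{47H05; 47J25; 65K15; 90C60}

\begin{abstract}
The steps of the Bregman forward-reflected-backward method are square summable. Outside Hilbert space, however, a short step does not show that the iterate nearly solves the inclusion. We determine how fast the method actually produces approximate solutions. For every strongly convex kernel, with no modulus of continuity imposed on its gradient, the backward errors have summable fourth powers, and the resulting best-iterate rate $n^{-1/4}$ is optimal. In $L^p$, $1<p<2$, with the squared norm as kernel, the exact worst-case rate is $n^{-p/4}$. This is also the exact rate of the residual for equations, whereas for inclusions the exact rate of the residual is $n^{-(p-1)/p}$. All three lower bounds are attained by skew linear operators. As an application, we bound the duality gaps of the iterates in matrix games, with polylogarithmic dependence on the dimension.
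\end{abstract}

\maketitle

\section{Introduction}\label{Se1}
\noindent Let $\X$ be a real reflexive Banach space, let $\A:\X\to\X^*$ be monotone and $L$-Lipschitz continuous, and let $\B:\X\to2^{\X^*}$ be maximal monotone. We consider the monotone inclusion problem:
\begin{equation}\label{MIP}
\mbox{Find } v\in\X \mbox{ such that } 0\in(\A+\B)v.
\end{equation}
Monotone equations, variational inequalities and convex-concave saddle point problems are of this form. Malitsky and Tam \cite{MT} introduced the forward-reflected-backward method for Problem \eqref{MIP} in Hilbert space. Izuchukwu, Reich and Shehu \cite{IRS} studied its Bregman version
\begin{equation}\label{FRB}
v_{n+1}=(\nabla g+\mu\B)^{-1}\big(\nabla g(v_n)-\mu(2\A v_n-\A v_{n-1})\big),\quad n\geq1,
\end{equation}
where the kernel $g$ is strongly convex, together with a variant with self-adaptive step sizes. Their rate of convergence is
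\begin{equation}\label{steps}
\min_{1\leq j\leq n}\|v_{j+1}-v_j\|=\mathcal O(n^{-1/2}).
\end{equation}

Estimate \eqref{steps} says that the method slows down. We ask how well its iterates solve Problem \eqref{MIP}. Two natural measures, neither of which involves the kernel, are the \emph{residual} and the \emph{backward error}:
\begin{align*}
\res(v)&:=\inf\{\|w\|: w\in(\A+\B)v\},\\
\err(v)&:=\inf\big\{\max\{\|u-v\|,\|u^*\|\}: u\in\X,\ u^*\in(\A+\B)u\big\}.
\end{align*}
We always have $\err\leq\res$. For equations the two are equivalent:
\begin{equation}\label{equiv}
\err(v)\leq\|\A v\|\leq(1+L)\err(v)\quad\mbox{if }\B=0.
\end{equation}
If $\nabla g$ is Lipschitz continuous, then the residual is controlled by the last two steps, and the best iterate has residual $\mathcal O(n^{-1/2})$. In Hilbert space this order is exact \cite{GPD}. But in $L^p$, $1<p<2$, the gradient of $\frac12\|\cdot\|^2$ is only $(p-1)$-H\"older continuous on bounded sets, and the same argument gives just $\mathcal O(n^{-(p-1)/2})$. For a general kernel it gives no rate.

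The same difficulty appears in the work of Dang and Lan \cite{DL} on the non-Euclidean extragradient method. They bound the step length for every kernel, but their bounds for approximate strong solutions require $\nabla g$ to be Lipschitz continuous. Song {\it et al.} \cite{Song} and Diakonikolas {\it et al.} \cite{DDJ} obtain the rate $n^{-1/2}$ in $\ell^p$, $1<p\leq2$, by changing the method. Azizian {\it et al.} \cite{AIMM} derive kernel-dependent local rates under a second-order sufficient condition. The result closest to our upper bounds is due to Cai {\it et al.} \cite{Cai}. For the entropy kernel and a matrix game having a fully mixed equilibrium with smallest probability $\delta$, they prove that the mean of the first $n$ duality gaps is $\mathcal O(n^{-1/4}\delta^{-1/2})$. To our knowledge, the exact rate of \eqref{FRB} has not been determined in any infinite-dimensional $L^p$ space with $p\neq2$.

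In this paper we prove the following results, in which $q=p/(p-1)$.
\begin{itemize}
\item[(i)] For every real-valued, continuous, G\^ateaux differentiable and strongly convex kernel, $\sum_n\err(v_n)^4<\infty$.
\item[(ii)] In $L^p$, $1<p\leq2$, with $g=\frac12\|\cdot\|^2$, we have $\sum_n\err(v_n)^{4/p}<\infty$ and $\sum_{n\geq2}\res(v_n)^q<\infty$.
\item[(iii)] The corresponding best-iterate rates $n^{-1/4}$, $n^{-p/4}$ and $n^{-1/q}$ are exact in the worst case, up to constant factors. The first two are attained with $\B=0$ and a skew linear $\A$, and the third with $\A=0$ and a skew linear $\B$.
\end{itemize}
Since $1/q<p/4<1/2$ for $1<p<2$, the method is polynomially slower in $L^p$ than \eqref{steps} suggests, even for bilinear saddle point problems. Moreover, the residual has different exponents for equations and for inclusions.

The upper bound on the residual in (ii) is a routine one-step estimate. The bounds on the backward error come from following the method over a window of many steps. The idea of balancing the regret over an interval against the movement of the iterates is also used in \cite{Cai}. We choose the window separately for each iterate by a maximal function argument in the manner of Hedberg \cite{Hed}. The main work is in (iii), where we construct exact travelling wave solutions of \eqref{FRB}. Their design borrows from Eyink's lacunary example in fluid dynamics \cite{Eyink} the idea of a constant flux of energy through a geometric sequence of frequencies.

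Section \ref{Se2} collects the tools we need, and Section \ref{Se3} recalls the two methods. The upper and lower bounds are proved in Section \ref{Se4}. Section \ref{Se5} treats matrix games, and Section \ref{Se6} concludes the paper.

\section{Preliminaries}\label{Se2}
\noindent The Bregman distance of a G\^ateaux differentiable convex function $g:\X\to\mathbb R$ is $D_g(x,y):=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. It satisfies the three point identity
\begin{equation}\label{3P}
D_g(x,y)+D_g(y,z)-D_g(x,z)=\langle\nabla g(z)-\nabla g(y),x-y\rangle.
\end{equation}
The function $g$ is $\gamma$-strongly convex if $D_g(x,y)\geq\frac\gamma2\|x-y\|^2$ for all $x,y\in\X$. A bounded linear operator $T:\X\to\X^*$ is \emph{skew} if $\langle Tx,x\rangle=0$ for all $x$. Such an operator is maximal monotone.

For real $t$ we write $t^{[r]}:=|t|^r\operatorname{sgn}t$. In $L^p$, $1<p\leq2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex \cite{BCL}. Its gradient is the duality mapping $Jx=\|x\|_p^{2-p}x^{[p-1]}$. The inverse $J^{-1}y=\|y\|_q^{2-q}y^{[q-1]}$ is therefore Lipschitz continuous on $L^q$.

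\begin{lemma}[\cite{Rock,SZ}]\label{Minty}
Let $\mathcal M$ be a maximal monotone operator on a reflexive Banach space $\X$, and let $v\in\X$. Then there exist $u\in\X$, $u^*\in\mathcal Mu$ and $r\geq0$ such that $\|u-v\|=\|u^*\|=r$ and $\langle u^*,v-u\rangle=r^2$.
\end{lemma}

\begin{lemma}[Hardy and Littlewood \cite{HL}]\label{maximal}
Let $\delta_n\geq0$ for $n\geq1$, and let $\delta_n^*:=\sup_{m\geq0}\frac1{m+1}\sum_{j=n}^{n+m}\delta_j$. Then $\sum_n(\delta_n^*)^2\leq4\sum_n\delta_n^2$.
\end{lemma}

The next lemma uses the homogeneous Mazur map $\Psi:L^p\to L^2$, given by $\Psi x:=\|x\|_p^{1-p/2}x^{[p/2]}$. Its first inequality is a form of Aldaz's refinement of H\"older's inequality \cite{Aldaz}.

\begin{lemma}\label{Mazur}
Let $1<p\leq2$ and $g=\frac12\|\cdot\|_p^2$. If $\|x\|_p,\|x'\|_p\leq R$, then
$$\|\Psi x-\Psi x'\|_2^2\leq2qD_g(x,x'),\qquad \|Jx-Jx'\|_q\leq3R^{1-2/q}\|\Psi x-\Psi x'\|_2^{2/q}.$$
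\end{lemma}
\begin{proof}
Write $x=af$ and $x'=bh$, where $a,b\geq0$ and $f,h$ are unit vectors. Then
\begin{align*}
D_g(x,x')&=\tfrac12(a-b)^2+ab(1-\langle Jh,f\rangle),\\
\|\Psi x-\Psi x'\|_2^2&=(a-b)^2+ab\|\Psi f-\Psi h\|_2^2.
\end{align*}
Thus the first assertion follows by integrating the scalar inequality
$$\frac{|s|^p}p+\frac{|t|^p}q-st^{[p-1]}\geq\frac1{2q}\big(s^{[p/2]}-t^{[p/2]}\big)^2.$$
If $st\leq0$, this inequality holds because its left side is at least $(|s|^p+|t|^p)/q$. If $st>0$, it holds even with the constant $1/q$, since the weighted arithmetic-geometric mean inequality gives $(1-\frac2q)|s|^p+\frac2q|st|^{p/2}\geq|s||t|^{p-1}$.

For the second assertion, suppose that $a\leq b$. We have $Jf=(\Psi f)^{[2/q]}$ and $|s^{[2/q]}-t^{[2/q]}|\leq2|s-t|^{2/q}$. Hence
\begin{align*}
\|Jx-Jx'\|_q&\leq(b-a)+2a\|\Psi f-\Psi h\|_2^{2/q}\\
&\leq R^{1-2/q}\Big((b-a)^{2/q}+2\big(\sqrt{ab}\,\|\Psi f-\Psi h\|_2\big)^{2/q}\Big),
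\end{align*}
and the formula for $\|\Psi x-\Psi x'\|_2^2$ completes the proof.
\end{proof}

Given a finite set $I$ with weights $\nu_r>0$, we equip $\mathbb C^I$ with the weighted norms $\|\cdot\|_p$ and $\|\cdot\|_q$, and with the pairing $[b,a]:=\sum_r\nu_rb_r\overline{a_r}$.

\begin{lemma}\label{interp}
Let $a,b\in\mathbb C^I$ satisfy $a\neq0$ and $\re[b,a]=0$. Then there is a complex linear map $T:\mathbb C^I\to\mathbb C^I$ such that $Ta=b$, $\re[Th,h]=0$ for all $h$, and $\|T\|_{p\to q}\leq3\|b\|_q/\|a\|_p$.
\end{lemma}
\begin{proof}
Choose $a'$ with $[a,a']=1$ and $\|a'\|_q=1/\|a\|_p$, and put
$$Th:=[h,a']\,b-[h,b]\,a'+[h,a'][a,b]\,a'.$$
Then $Ta=b$, and H\"older's inequality gives the norm bound. The number $[Th,h]$ is the sum of $[h,a'][b,h]-\overline{[h,a'][b,h]}$ and $|[h,a']|^2[a,b]$, both of which are purely imaginary.
\end{proof}

\section{The Methods}\label{Se3}
\noindent We work under the following conditions. The uniform Fr\'echet differentiability of $g$, which is assumed in \cite{IRS}, will not be needed.

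\begin{ass}\label{ass1}
The space $\X$ is real and reflexive, and
\begin{itemize}
\item[(a)] $g:\X\to\mathbb R$ is continuous, G\^ateaux differentiable and $\gamma$-strongly convex;
\item[(b)] $\A$ is monotone and $L$-Lipschitz continuous, and $\B$ is maximal monotone;
\item[(c)] Problem \eqref{MIP} has a solution $z$.
\end{itemize}
\end{ass}

By the sum theorem \cite{Rock}, the operators $\A+\B$ and $\nabla g+\mu\B$ are maximal monotone. The latter is strongly monotone, so its inverse is single-valued and defined on all of $\X^*$. Both methods of \cite{IRS} start from arbitrary $v_0,v_1\in\X$ and have the form
\begin{equation}\label{iter}
v_{n+1}=(\nabla g+\mu_n\B)^{-1}\big(\nabla g(v_n)-\mu_n\A v_n-\mu_{n-1}(\A v_n-\A v_{n-1})\big),\quad n\geq1.
\end{equation}

\begin{alg}[constant step sizes]\label{al1}
Use \eqref{iter} with $\mu_n=\mu\in(0,\frac{\gamma}{2L})$.
\end{alg}

\begin{alg}[self-adaptive step sizes]\label{al2}
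Choose $\alpha\in(0,\frac\gamma2)$, $\mu_0,\mu_1>0$ and a summable sequence $d_n\geq0$. Use \eqref{iter} with
$$\mu_{n+1}=\min\left\{\frac{\alpha\|v_{n+1}-v_n\|}{\|\A v_{n+1}-\A v_n\|},\ \mu_n+d_n\right\},$$
where the quotient is read as $+\infty$ if $\A v_{n+1}=\A v_n$.
\end{alg}

\begin{remark}\label{stepsize}
The only property of the step sizes that we use is that, for some $\lmu>0$ and $\kappa\in(0,\frac12)$,
\begin{equation}\label{cond}
\mu_n\geq\lmu\quad\mbox{and}\quad\mu_{n-1}\|\A v_n-\A v_{n-1}\|\leq\kappa\gamma\|v_n-v_{n-1}\|\quad\forall n\geq1.
\end{equation}
For Algorithm \ref{al1}, take $\kappa=\mu L/\gamma$. In Algorithm \ref{al2} we have $\min\{\mu_1,\alpha/L\}\leq\mu_{n+1}\leq\mu_n+d_n$, so $\{\mu_n\}$ has a positive limit and $\mu_{n-1}/\mu_n\to1$. Hence \eqref{cond} holds for all large $n$ with any $\kappa\in(\alpha/\gamma,\frac12)$. In this case we discard finitely many iterates, which does not affect the convergence of the series below.
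\end{remark}

\section{Convergence Results}\label{Se4}
\subsection{Rate of Convergence for an Arbitrary Kernel}
In this subsection Assumption \ref{ass1} holds and $\{v_n\}$ satisfies \eqref{iter} and \eqref{cond}. For $n,m\geq1$ and $u\in\X$, put
\begin{gather*}
y_n:=\nabla g(v_n),\qquad e_n:=\mu_{n-1}(\A v_n-\A v_{n-1}),\qquad D_n:=D_g(v_n,v_{n-1}),\\
\delta_n:=\sqrt{2D_n/\gamma},\qquad \ell_{n,m}:=\sum_{j=n}^{n+m}\delta_j,\qquad \Sigma:=\sum_{n\geq1}\delta_n^2,\\
s_n(u):=D_g(u,v_n)+\langle e_n,u-v_n\rangle+\kappa D_n.
\end{gather*}
Then $\|v_n-v_{n-1}\|\leq\delta_n$ and $\|e_n\|\leq\kappa\gamma\delta_n$, and \eqref{iter} means that
\begin{equation}\label{w}
w_{n+1}:=\mu_n^{-1}(y_n-y_{n+1}+e_{n+1}-e_n)\in(\A+\B)v_{n+1}.
\end{equation}
We begin with the energy inequality of \cite{MT,IRS}, written for an arbitrary comparison point.

\begin{lemma}\label{energy}
For all $u\in\X$ and $n\geq1$,
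\begin{equation}\label{en}
\mu_n\langle w_{n+1},v_{n+1}-u\rangle\leq s_n(u)-s_{n+1}(u)-(1-2\kappa)D_{n+1}.
\end{equation}
Moreover,
\begin{equation}\label{Sigma}
D_g(z,v_n)\leq2s_1(z),\qquad\Sigma\leq\frac2\gamma\Big(D_1+\frac{s_1(z)}{1-2\kappa}\Big),
\end{equation}
and the sequences $\{v_n\}$ and $\{y_n\}$ are bounded.
\end{lemma}
\begin{proof}
By \eqref{w} and \eqref{3P}, the left side of \eqref{en} equals
$$D_g(u,v_n)-D_g(u,v_{n+1})-D_{n+1}+\langle e_n,u-v_n\rangle-\langle e_{n+1},u-v_{n+1}\rangle+\langle e_n,v_n-v_{n+1}\rangle.$$
The last term is at most $\kappa\gamma\delta_n\delta_{n+1}\leq\kappa(D_n+D_{n+1})$, which proves \eqref{en}. Similarly, $|\langle e_n,z-v_n\rangle|\leq\kappa(D_n+D_g(z,v_n))$, so $s_n(z)\geq\frac12D_g(z,v_n)$. For $u=z$ the left side of \eqref{en} is nonnegative by monotonicity. Summation now gives \eqref{Sigma}, and hence the boundedness of $\{v_n\}$.

Choose $\eta>0$ such that $g(z+h)\leq g(z)+1$ whenever $\|h\|\leq\eta$. For such $h$,
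$$0\leq D_g(z+h,v_n)\leq D_g(z,v_n)+1-\langle y_n,h\rangle.$$
Therefore $\|y_n\|\leq(2s_1(z)+1)/\eta$.
\end{proof}

The next lemma shows that if the iterates stay near a point with a large backward error, then the dual iterates $y_n$ must drift at a definite speed.

\begin{lemma}\label{window}
Let $c_0:=2+2\gamma/\lmu$. Then
$$\err(v_n)\leq c_0\,\ell_{n,m}+\frac{2}{m\lmu}\|y_{n+m}-y_n\|\quad\forall n,m\geq1.$$
\end{lemma}
\begin{proof}
Write $\ell=\ell_{n,m}$, and let $u,u^*,r$ be given by Lemma \ref{Minty} for $\A+\B$ and $v_n$. Since $\err(v_n)\leq r$, we may assume that $r>2\ell$. For $n<j\leq n+m$ we have $\|v_j-v_n\|\leq\ell<r/2$, so monotonicity yields
$$\langle w_j,v_j-u\rangle\geq\langle u^*,v_j-u\rangle\geq r^2-r\|v_j-v_n\|\geq r^2/2.$$
Summing \eqref{en}, we obtain $m\lmu r^2/2\leq s_n(u)-s_{n+m}(u)$. By \eqref{3P},
$$D_g(u,v_n)-D_g(u,v_{n+m})\leq\langle y_{n+m}-y_n,u-v_n\rangle\leq r\|y_{n+m}-y_n\|.$$
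The remaining terms of $s_n(u)-s_{n+m}(u)$ add up to at most
$$r\|e_n\|+\tfrac32r\|e_{n+m}\|+\kappa D_n\leq\kappa\gamma r\big(\tfrac54\delta_n+\tfrac32\delta_{n+m}\big)\leq\gamma r\ell.$$
Thus $r\leq\frac2{m\lmu}(\|y_{n+m}-y_n\|+\gamma\ell)$, as required.
\end{proof}

\begin{lemma}\label{sum}
Suppose that $\|y_{n+m}-y_n\|\leq K\ell_{n,m}^{\beta}$ for all $n,m\geq1$, where $K>0$, $\beta\in[0,1]$ and $0^0=1$. Then
$$\sum_{n\geq1}\err(v_n)^{4-2\beta}\leq C\big(\Sigma^{2-\beta}+K^2\lmu^{-2}\Sigma\big),$$
where $C$ depends only on $\gamma/\lmu$.
\end{lemma}
\begin{proof}
With $\delta_n^*$ as in Lemma \ref{maximal}, we have $\ell_{n,m}\leq2m\delta_n^*$. If $\delta_n^*=0$, then letting $m\to\infty$ in Lemma \ref{window} gives $\err(v_n)=0$. Otherwise, put
$$h_n:=(K\delta_n^*/\lmu)^{1/(2-\beta)}\quad\mbox{and}\quad m:=\lceil h_n/\delta_n^*\rceil.$$
Then $h_n\leq m\delta_n^*\leq h_n+\delta_n^*$, and Lemma \ref{window} gives
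$$\err(v_n)\leq2c_0m\delta_n^*+4h_n^{2-\beta}(m\delta_n^*)^{\beta-1}\leq(2c_0+4)(h_n+\delta_n^*).$$
Consequently,
$$\err(v_n)^{4-2\beta}\leq8(2c_0+4)^4\big((\delta_n^*)^{4-2\beta}+K^2\lmu^{-2}(\delta_n^*)^2\big).$$
Since $\sum_n(\delta_n^*)^2\leq4\Sigma$ and $2-\beta\geq1$, the assertion follows by summation.
\end{proof}

\begin{theorem}\label{thm1}
Let Assumption \ref{ass1} hold, and let $\{v_n\}$ be generated by Algorithm \ref{al1} or Algorithm \ref{al2}. Then
$$\sum_{n\geq1}\err(v_n)^4<\infty.$$
In particular, $\err(v_n)\to0$ and $\min_{1\leq j\leq n}\err(v_j)=\mathcal O(n^{-1/4})$.
\end{theorem}
\begin{proof}
By Lemma \ref{energy}, $\Sigma$ is finite and $\{y_n\}$ is bounded. Hence Lemma \ref{sum} applies with $\beta=0$.
\end{proof}

\subsection{Rates of Convergence in $L^p$}
The H\"older continuity of $J$ allows us to take $\beta=p-1$ in Lemma \ref{sum}. We obtain the larger exponent $\beta=2/q$ by adding up the steps after applying the Mazur map.

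\begin{theorem}\label{thm2}
Let $\X$ be a closed subspace of $L^p$, where $1<p\leq2$, and let $g=\frac12\|\cdot\|_p^2$ and $\gamma=p-1$. Let Assumption \ref{ass1} hold, and let $\{v_n\}$ be generated by Algorithm \ref{al1} or Algorithm \ref{al2}. Then
$$\sum_{n\geq1}\err(v_n)^{4/p}<\infty\quad\mbox{and}\quad\sum_{n\geq2}\res(v_n)^q<\infty.$$
If $\B=0$, then $\sum_n\|\A v_n\|^{4/p}<\infty$. For Algorithm \ref{al1}, these sums are bounded in terms of $p$, $\mu$, $L$ and an upper bound for $\|v_0\|,\|v_1\|,\|z\|$.
\end{theorem}
\begin{proof}
Let $R>0$ be a bound for $\|v_n\|$. By Lemma \ref{Mazur},
$$\|\Psi v_j-\Psi v_{j-1}\|_2\leq\sqrt{2qD_j}=\sqrt p\,\delta_j,$$
so $\|\Psi v_{n+m}-\Psi v_n\|_2\leq\sqrt p\,\ell_{n,m}$. Since $y_n$ is the restriction of $Jv_n$ to $\X$, the same lemma gives
$$\|y_{n+m}-y_n\|\leq K\ell_{n,m}^{2/q},\qquad K:=5R^{1-2/q}.$$
As $4-4/q=4/p$, the first series converges by Lemma \ref{sum}. Next, \eqref{w} gives
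$$\lmu\res(v_{n+1})\leq K\ell_{n,1}^{2/q}+\gamma\ell_{n,1}.$$
Since $\sum_n\ell_{n,1}^2\leq4\Sigma$ and $q\geq2$, the second series converges too. The remaining assertions follow from \eqref{equiv} and \eqref{Sigma}.
\end{proof}

\subsection{Optimality of the Rates}
Throughout this subsection $1<p<2$. We construct slow solutions of the two recurrences
\begin{align}
y_n-y_{n+1}&=T(2v_n-v_{n-1}),\quad n\geq1,\label{F}\\
y_n-y_{n+1}&=Tv_{n+1},\quad n\geq1,\label{Bk}
\end{align}
with $T$ skew. They correspond to \eqref{FRB} with $\B=0$ and with $\A=0$, respectively.

The solution will be a slowly decaying wave on a discrete circle, and $T$ will be a matrix-valued Fourier multiplier. Most of the energy of the wave lies at low frequencies. The nonlinearity of $J$ passes it through the frequencies $1,3,9,\dots,3^H$. At the last of these it sustains an oscillation that dissipates little energy but keeps the residual large.

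Let $N$ be a power of $3$, let $H\geq1$ be an integer, and put
\begin{equation}\label{param}
\theta:=2\pi/N,\qquad\omega_j:=3^j\theta,\qquad\omega:=\omega_H,\qquad\eps:=\sqrt\theta/\omega.
\end{equation}

\begin{lemma}\label{wave}
There are constants $c_*,c,C>0$, depending only on $p$, with the following property. Choose one of \eqref{F} and \eqref{Bk}. Suppose that $\omega,\eps\leq c_*$, and that $\lambda,\vartheta\in(0,1]$ satisfy $(\lambda\vartheta)^q\leq\eps^2$. Let $d=(2H+2)N$. Then there exist a diagonal matrix $W$ with diagonal entries in $\{1,\vartheta\}$, a skew operator $T:\ell^p_d\to\ell^q_d$, and a sequence $\{y_n\}_{n\geq0}$ in the unit ball of $\ell^q_d$, such that the chosen recurrence holds with $v_n:=WJ^{-1}(Wy_n)$, and
\begin{equation}\label{wavebounds}
\|T\|\leq C\omega\Big(1+\frac{3^{-H/q}+\lambda}{\eps}\Big),\qquad\|Tv_n\|\geq c\,\omega\lambda\quad(0\leq n\leq N).
\end{equation}
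\end{lemma}

\begin{proof}
We use a damping parameter $\tau\in(0,1]$, which is fixed at the end of Step 4. Until then, the positive constants $c,C$ and those implied by $\mathcal O$ depend only on $p$, and not on $\tau$. We take $\tau$ and $c_*$ sufficiently small whenever necessary. Note that $\theta=\omega^2\eps^2\leq c_*^4$.

\smallskip
\noindent\emph{Step 1: the wave.}
Let $\phi(t):=\cos t+\eta\sin3t$ and $\chi:=\phi^{[q-1]}$. Denote their Fourier coefficients on $[0,2\pi]$ by $\phi_k$ and $\chi_k$, and put $\alpha_k:=\phi_k\overline{\chi_k}$. When $\eta=0$,
$$\chi_3=\frac1{2\pi}\int_0^{2\pi}\big(4|\cos t|^{q+2}-3|\cos t|^q\big)dt=\frac{q-2}{q+2}\cdot\frac1{2\pi}\int_0^{2\pi}|\cos t|^qdt>0.$$
By continuity we can fix $\eta\in(0,1]$ such that $\re\chi_3>0$. Since $\phi_3=-\ii\eta/2$, the number $b:=3\re(\ii\alpha_3)$ is positive. The function $\phi'\chi$ is the derivative of $|\phi|^q/q$, so its mean $2\re(\ii\alpha_1+3\ii\alpha_3)$ vanishes. Thus
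\begin{equation}\label{flux}
\re(\ii\alpha_1)=-b,\qquad\re(\ii\alpha_3)=b/3.
\end{equation}

Let $\mathbb G:=\theta\mathbb Z/2\pi\mathbb Z$, and let $\E$ denote the average over its $N$ points. We work on $\Omega:=I\times\mathbb G$, where $I$ is a set of $2H+2$ weighted \emph{rows} and $\mathbb G$ has the uniform probability measure. The rows, their weights and a function $y$ on $\Omega$ are defined as follows:
$$
\begin{array}{l|l|l}
\mbox{row}&y&\mbox{weight}\\ \hline
\mbox{reservoir}&\cos t&f_*\\
\mbox{transfer row }j,\ 0\leq j<H&\phi(3^jt)&3^{-j}f_j\\
\mbox{ballast row }j,\ 1\leq j\leq H&\cos t+\eps_j\cos3^jt&3^{(j-H)/2}\\
\mbox{probe}&\cos3^Ht&\lambda^q
\end{array}
$$
The numbers $\eps_j\in\{-\eps,\eps\}$ and $f_*,f_j>0$ are chosen below. The probe makes the residual large, and the ballast rows keep $\|T\|$ small. Let $W$ be multiplication by $\vartheta$ on the probe and by $1$ on the other rows, and put $x:=W^qy^{[q-1]}$. Diagonal rescalings identify $L^p(\Omega)$ and $L^q(\Omega)$ with $\ell^p_d$ and $\ell^q_d$, and preserve the pairing, $W$ and $J$. It is therefore enough to work on $\Omega$.

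For a real function $h$ on $\Omega$, let $\hat h(k):=\E[h(\cdot,t)\ee^{-\ii kt}]\in\mathbb C^I$. Since $\omega<\pi$, the frequencies $\pm3^j$, $0\leq j\leq H$, are distinct modulo $N$. The function $y$ has no other frequencies. Define
$$(Uh)(r,t):=\ee^{-\tau\theta}h(r,t-\theta),\qquad\zeta_j:=\tau\theta+\ii\omega_j,$$
so that $\widehat{Uh}(3^j)=\ee^{-\zeta_j}\hat h(3^j)$. Put $\sigma_j:=\sigma(\zeta_j)$, where
$$\sigma(\zeta):=\frac{1-\ee^{-\zeta}}{2-\ee^{\zeta}}\ \mbox{ for \eqref{F}},\qquad\sigma(\zeta):=\ee^\zeta-1\ \mbox{ for \eqref{Bk}}.$$
In both cases $\sigma(\zeta)=\zeta+\zeta^2/2+\mathcal O(|\zeta|^3)$. Since $|\zeta_j|\leq2\omega_j$, it follows that
\begin{equation}\label{sig}
\sigma_j=\ii\omega_j\big(1+\mathcal O(\tau3^{-j}+\omega_j)\big),\qquad\tau\theta-\omega_j^2\leq\re\sigma_j\leq2\tau\theta-\omega_j^2/4.
\end{equation}
In particular, $\omega_j/2\leq|\sigma_j|\leq2\omega_j$. Our aim in Steps 2--4 is to arrange that
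\begin{equation}\label{balance}
\re(\sigma_jP_j)=0\quad(0\leq j\leq H),\qquad\mbox{where }P_j:=[\hat y(3^j),\hat x(3^j)].
\end{equation}
Each $P_j$ is a sum over the rows, and a row contributes only if $y$ contains the frequency $3^j$ on that row.

\smallskip
\noindent\emph{Step 2: the transfer rows.}
On transfer row $j$, the coefficient $\hat x(3^jk)$, $k=1,3$, is a Riemann sum of mesh $\omega_j$ for $\chi_k$. As $\chi$ is Lipschitz continuous, this coefficient equals $\chi_k+\mathcal O(\omega_j)$. By \eqref{flux} and \eqref{sig}, the contributions of transfer rows $j$ and $j-1$ to $\re(\sigma_jP_j)$ are therefore
\begin{equation}\label{transfer}
-b\theta(1+\xi_j)f_j\qquad\mbox{and}\qquad b\theta(1+\xi_j')f_{j-1},
\end{equation}
respectively, whenever these rows exist. Here $\xi_j$ and $\xi_j'$ are real, do not depend on the weights, and are $\mathcal O(\tau3^{-j}+\omega_j)$. Set $f_H=\xi_H=\xi_0'=0$. Since $\sum_j(|\xi_j|+|\xi_j'|)\leq C(\tau+\omega)$, we may assume that every product of factors $1+\xi_j$ and $(1+\xi_j')^{-1}$, each used at most once, lies in $[\frac12,2]$.

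\smallskip
\noindent\emph{Step 3: the ballast rows and the probe.}
On these rows $x$ and $y$ are even, so their Fourier coefficients are real. On ballast row $j$ we have $\hat x(3^j)=F_j(\eps_j)$, where
\begin{align*}
F_j(s)&:=\E\big[(\cos t+s\cos3^jt)^{[q-1]}\cos3^jt\big],\\
F_j'(s)&=(q-1)\,\E\big[|\cos t+s\cos3^jt|^{q-2}\cos^23^jt\big].
\end{align*}
We have $\E\cos^23^jt=\frac12$. Since $N$ is large, at most a quarter of the points of $\mathbb G$ satisfy $|\cos t|<\frac14$. Hence $c\leq F_j'(s)\leq C$ for $|s|\leq\frac18$. A shift by $\theta$ changes $(\cos t)^{[q-1]}$ by at most $C\theta$, so $|\ee^{-\ii\omega_j}-1||F_j(0)|\leq C\theta$, and thus $|F_j(0)|\leq C3^{-j}$. Choose the sign of $\eps_j$ so that $\eps_jF_j(0)\geq0$. Then $F_j(\eps_j)$ has the sign of $\eps_j$, and
\begin{equation}\label{ballast}
c\eps\leq|F_j(\eps_j)|\leq C(\eps+3^{-j}).
\end{equation}

Let $Q_j$ be the total contribution of the ballast rows and the probe to $P_j$. For $j\geq1$, the only ballast contribution is $\frac123^{(j-H)/2}\eps_jF_j(\eps_j)$. The probe contributes only to $P_H$, and its contribution is $\frac12(\lambda\vartheta)^q\E|\cos3^Ht|^q\in[0,\eps^2]$. The total weight of the ballast rows is bounded. Consequently,
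\begin{equation}\label{Q}
|Q_0|\leq C,\qquad Q_H\geq c\eps^2,\qquad0\leq Q_j\leq C3^{(j-H)/2}\eps(\eps+3^{-j})\quad(1\leq j\leq H).
\end{equation}

\smallskip
\noindent\emph{Step 4: the choice of the weights.}
By \eqref{transfer}, for $1\leq j\leq H$ equation \eqref{balance} reads
\begin{equation}\label{rec}
(1+\xi_j')f_{j-1}=(1+\xi_j)f_j+a_j,\qquad a_j:=-\frac{Q_j\re\sigma_j}{b\theta}.
\end{equation}
Using \eqref{sig}, \eqref{Q} and $\theta=\omega^2\eps^2$, we find that
$$-C\eps3^{(j-H)/2}\leq a_j\leq C(9^{j-H}+\eps\omega_j),\qquad a_H\geq c\big(\tfrac14-2\eps^2\big).$$
Define $f_{H-1},\dots,f_0$ successively by \eqref{rec}. By Step 2, $f_{j-1}$ is a linear combination of $a_j,\dots,a_H$ with coefficients in $[\frac12,2]$. Hence $a_H/2-C\eps\leq f_{j-1}\leq C$. For small $c_*$ this gives
$$c\leq f_j\leq C\quad(0\leq j<H).$$

For $j=0$, equation \eqref{balance} reads
$$\tfrac12f_*\,\E|\cos t|^q+Q_0=\frac{b\theta(1+\xi_0)f_0}{\re\sigma_0},$$
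and we use it to define $f_*$. If $\theta\leq\tau/2$, then $\tau\theta/2\leq\re\sigma_0\leq2\tau\theta$, so the right side lies between $c/\tau$ and $C/\tau$. Also, $|Q_0|\leq C$ and $2^{-q/2}\leq\E|\cos t|^q\leq1$. We now fix $\tau=\tau(p)$ so small that these bounds force $f_*\geq1$, and then decrease $c_*$ so that $\theta\leq\tau/2$. From here on the constants may depend on this $\tau$. Thus \eqref{balance} holds, all the weights are positive, and their sum is at most $C$. Because of the reservoir row,
\begin{equation}\label{size}
c\leq\|Wy\|_q\leq\|y\|_q\leq C\quad\mbox{and}\quad\|\hat x(1)\|_p\geq c.
\end{equation}

\smallskip
\noindent\emph{Step 5: the operator.}
By \eqref{ballast} and \eqref{size}, none of the vectors $\hat x(3^j)$ vanishes. In view of \eqref{balance}, Lemma \ref{interp} provides maps $T_j$ with $T_j\hat x(3^j)=\sigma_j\hat y(3^j)$. Define
$$(T^\circ h)(\cdot,t):=2\re\sum_{j=0}^H\ee^{\ii3^jt}\,T_j\hat h(3^j).$$
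Then $T^\circ$ commutes with $U$. It is skew, because
$$\langle T^\circ h,h\rangle=2\sum_j\re[T_j\hat h(3^j),\hat h(3^j)]=0.$$
Since $\|\hat h(k)\|_p\leq\|h\|_p$, we have $\|T^\circ\|\leq2\sum_j\|T_j\|$. By \eqref{size}, $\|T_0\|\leq C\theta$. For $1\leq j\leq H$, the table and \eqref{ballast} give
$$\|\hat y(3^j)\|_q\leq C(3^{-j/q}+\eps+\lambda),\qquad\|\hat x(3^j)\|_p\geq c\,\eps\,3^{(j-H)/(2p)}.$$
As $|\sigma_j|\leq2\omega3^{j-H}$ and $1-\frac1q-\frac1{2p}=\frac1{2p}$, we obtain
$$\|T_j\|\leq C\,3^{(j-H)/(2p)}\,\omega\,\frac{3^{-H/q}+\eps+\lambda}{\eps}.$$
Summing over $j$ proves the first bound in \eqref{wavebounds} for $T^\circ$, and hence, by \eqref{size}, for $T:=\|Wy\|_q^{q-2}T^\circ$.

Finally, put $y_n:=U^ny/\|y\|_q$. The maps $W$ and $J^{-1}$ are positively homogeneous and commute with shifts. Therefore
$$v_n=\frac{\|Wy\|_q^{2-q}}{\|y\|_q}\,U^nx\qquad\mbox{and}\qquad Tv_n=\frac{U^nT^\circ x}{\|y\|_q}.$$
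Both $T^\circ x$ and $y$ contain only the frequencies $\pm3^j$, and $\widehat{T^\circ x}(3^j)=\sigma_j\hat y(3^j)$. By the definition of $\sigma$, this means that $(2U-\mathrm{Id})T^\circ x=(U-U^2)y$ in the first case, and that $UT^\circ x=y-Uy$ in the second. Applying powers of $U$ gives \eqref{F} and \eqref{Bk}, respectively. For $n\leq N$, the probe row gives
$$\|U^nT^\circ x\|_q\geq\ee^{-2\pi}|\sigma_H|\,\|\hat y(3^H)\|_q\geq\ee^{-2\pi}\omega\lambda/4,$$
which proves the second bound in \eqref{wavebounds}.
\end{proof}

To show that Theorem \ref{thm1} is exact, we need one more kernel. Let $\Lambda$ be a diagonal operator on sequences whose diagonal entries are $1,\frac12,\frac14,\dots$, each occurring infinitely often. Define
$$\Phi(y):=\tfrac12\|\Lambda y\|_q^2+\tfrac12(\|y\|_q-1)_+^2\quad(y\in\ell^q),$$
and let $g_0:=\Phi^*$ be its Fenchel conjugate on $\ell^p$. We have
\begin{equation}\label{g0}
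\nabla\Phi(y)=\Lambda J^{-1}(\Lambda y)+J^{-1}\big(y-y/\max\{1,\|y\|_q\}\big).
\end{equation}
This map is Lipschitz continuous, so $g_0$ is strongly convex. Next, $0\leq g_0(x)\leq\|x\|_p+\frac12\|x\|_p^2$, so $g_0$ is continuous and bounded on bounded sets. Since $\Phi$ is strictly convex, $g_0$ is G\^ateaux differentiable, with $\nabla g_0=(\nabla\Phi)^{-1}$. Thus $g_0$ satisfies Assumption \ref{ass1}(a).

\begin{theorem}\label{thm3}
Let $1<p<2$ and $\mu,L>0$. There is $c=c(p,\mu,L)>0$ such that, for every $n\geq1$, each of the following holds for the iteration \eqref{FRB} with suitable $v_0,v_1$ in the unit ball.
\begin{itemize}
\item[(a)] Let $\X$ be an infinite-dimensional $L^p$ space, $g=\frac12\|\cdot\|_p^2$ and $\B=0$. There is a skew $\A$ with $\|\A\|\leq L$ such that $\min_{j\leq n}\|\A v_j\|\geq c\,n^{-p/4}$.
\item[(b)] Let $\X$ and $g$ be as in {\rm(a)}, and let $\A=0$. There is a skew $\B$ such that $\min_{j\leq n}\|\B v_j\|\geq c\,n^{-1/q}$.
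\item[(c)] Let $\X=\ell^p$, $g=g_0$ and $\B=0$. There is a skew $\A$ with $\|\A\|\leq L$ such that $\min_{j\leq n}\|\A v_j\|\geq c\,n^{-1/4}$.
\end{itemize}
In each case $0$ is a solution and the operator has finite rank.
\end{theorem}
\begin{proof}
An example for one value of $n$ serves for all smaller values after $c$ is decreased, so we may assume that $n$ is large. Let $N$ be the power of $3$ with $n\leq N<3n$. Note that the vectors $v_j$ of Lemma \ref{wave} lie in the unit ball.

For (a) and (b) it suffices to work in $\ell^p_d$. Indeed, normalized indicator functions of $d$ disjoint sets define isometries $\iota_p:\ell^p_d\to L^p$ and $\iota_q:\ell^q_d\to L^q$ with $J\iota_p=\iota_qJ$ and $\iota_q^*\iota_p=\mathrm{Id}$. We may then replace $v_j$ by $\iota_pv_j$ and $T$ by $\iota_qT\iota_q^*$. In both parts we take $\vartheta=1$, so that $y_j=Jv_j$.

(a) Choose $H$ so that $\theta^{(2-p)/4}\leq\omega<3\theta^{(2-p)/4}$. Then
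$$\tfrac13\theta^{p/4}<\eps\leq\theta^{p/4},\qquad1\leq\omega\eps^{2/q-1}\leq9,\qquad3^{-H}=\omega\eps^2.$$
Apply Lemma \ref{wave} to \eqref{F} with $\lambda=\lambda_0\eps^{2/q}$, where $\lambda_0\in(0,1]$. We get
$$\|T\|\leq C(\omega+\omega^{1/q}+\lambda_0),\qquad\|Tv_j\|\geq c\lambda_0\theta^{p/4}\quad(j\leq N).$$
Fix $\lambda_0$ with $C\lambda_0\leq\mu L/2$. For large $n$, the operator $\A:=T/\mu$ has norm at most $L$, and \eqref{F} is precisely \eqref{FRB}.

(b) Choose $H$ so that $c_*/3<\omega\leq c_*$. Then $\eps\leq c_*$ for large $n$. Apply Lemma \ref{wave} to \eqref{Bk} with $\lambda=\eps^{2/q}$. This gives $\|Tv_j\|\geq c\,\theta^{1/q}$ for $j\leq N$, and we take $\B:=T/\mu$.

(c) Choose $H$ so that $\theta^{1/4}\leq\omega<3\theta^{1/4}$. Then $\eps\leq\omega\leq9\eps$. Apply Lemma \ref{wave} to \eqref{F} with $\lambda=\lambda_0$, and with $\vartheta$ a power of $\frac12$ such that $\vartheta^q\leq\eps^2$. We get
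$$\|T\|\leq C(\omega+3^{-H/q}+\lambda_0),\qquad\|Tv_j\|\geq c\lambda_0\theta^{1/4}\quad(j\leq N).$$
Embed $\ell^p_d$ in $\ell^p$ on coordinates where $\Lambda$ agrees with $W$, and extend $T$ by zero. Since $\|y_j\|_q\leq1$, formula \eqref{g0} gives $v_j=\nabla\Phi(y_j)$, that is, $y_j=\nabla g_0(v_j)$. As $H\to\infty$ with $n$, we conclude as in (a).
\end{proof}

\begin{cor}\label{exact}
Fix $\X$, $g$, $L$ and $\mu\in(0,\frac\gamma{2L})$. For $n\geq2$ and Algorithm \ref{al1}, let
$$E_n:=\sup\min_{2\leq j\leq n}\err(v_j),\qquad R_n:=\sup\min_{2\leq j\leq n}\res(v_j),$$
where the suprema are over all problems satisfying Assumption \ref{ass1} and all starting points with $\|z\|,\|v_0\|,\|v_1\|\leq1$. Let $1<p<2$. If $\X$ is an infinite-dimensional $L^p$ space and $g=\frac12\|\cdot\|_p^2$, then
$$E_n=\Theta(n^{-p/4})\quad\mbox{and}\quad R_n=\Theta(n^{-(p-1)/p}).$$
If $\X=\ell^p$ and $g=g_0$, then $E_n=\Theta(n^{-1/4})$.
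\end{cor}
\begin{proof}
The lower bounds follow from Theorem \ref{thm3} and \eqref{equiv}. The first two upper bounds follow from Theorem \ref{thm2}. Since $g_0$, and hence $\nabla g_0$, is bounded on bounded sets, \eqref{Sigma} bounds $\Sigma$ and $\sup_n\|y_n\|$ uniformly over the problems considered. Lemma \ref{sum} with $\beta=0$ now gives the last upper bound.
\end{proof}

\begin{remark} ${}$
\begin{itemize}
\item Algorithm \ref{al2} has constant step sizes when $d_n=0$ and $\mu_0=\mu_1\leq\alpha/L$. Thus its exponents cannot be improved either.
\item Letting $p\to1$ in Theorem \ref{thm3}, we see that even among squared uniformly smooth norms, no exponent larger than $1/4$ is valid for the backward error in all spaces, and no positive exponent is valid for the residual.
\item If $\A$ is skew, then the saddle operator of $\min_a\max_b\langle\A b,a\rangle$ is $(a,b)\mapsto(\A b,\A a)$. With the kernel $g(a)+g(b)$ and equal starting points, both components follow \eqref{FRB}. Hence parts (a) and (c) also give lower bounds for bilinear saddle point problems.
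\item If $\B=0$ and $\A$ is cocoercive, then \eqref{en} with $u=z$ gives $\sum_n\|\A v_n\|^2<\infty$ for every kernel. For equations, the loss of speed is therefore tied to the lack of cocoercivity, which is the situation for which the reflection term was introduced.
\end{itemize}
\end{remark}

\begin{remark}\label{single}
The operators in Theorem \ref{thm3} depend on $n$. In $\X=\ell^2(\ell^p)$ with $g=\frac12\|\cdot\|^2$, a single operator suffices. The iteration for a block diagonal operator decouples there, and it is positively homogeneous in each block. Place in the $k$th block the example of Theorem \ref{thm3}(a) for $n=2^k$, with its starting points divided by $2k$. This gives one skew $\A$ with $\|\A\|\leq L$ and one orbit such that
$$\|\A v_n\|\geq\frac{c\,n^{-p/4}}{\ln n}\quad\forall n\geq2.$$
Applying Lemma \ref{Mazur} in each block and then H\"older's inequality shows that the lemma holds in this space, with $\Psi$ acting blockwise and with $\sqrt2R$ in place of $R$. So the proof of Theorem \ref{thm2} applies as well. For this orbit and $r>0$, the series $\sum_n\|\A v_n\|^r$ thus converges if and only if $r\geq4/p$.
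\end{remark}

\section{Application to Matrix Games}\label{Se5}
\noindent Let $M$ be a $k\times l$ matrix with entries in $[-1,1]$, and let $\mathcal C:=\Delta_k\times\Delta_l$ be the product of the probability simplices. The Nash equilibria of the game $\min_a\max_ba^\top Mb$ are the solutions of Problem \eqref{MIP} with
$$\A(a,b):=(Mb,-M^\top a)\quad\mbox{and}\quad\B:=N_{\mathcal C},$$
where $N_{\mathcal C}$ is the normal cone operator. The duality gap of $v=(a,b)\in\mathcal C$ is
$$\gap(v):=\max_{b'\in\Delta_l}a^\top Mb'-\min_{a'\in\Delta_k}(a')^\top Mb=\max_{v'\in\mathcal C}\langle\A v,v-v'\rangle.$$
Let $d:=\max\{k,l,3\}$ and $q:=2\ln d$, and use the norm and kernel
$$\|(a,b)\|^2:=\|a\|_p^2+\|b\|_p^2,\qquad g:=\tfrac{q-1}2\|\cdot\|^2.$$
Then $\gamma=1$, and each player can carry out its part of \eqref{FRB} using only its own payoff vectors. The one-step exponent $1/q$ tends to zero as $d$ grows, but the exponent in Theorem \ref{thm1} does not.

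\begin{theorem}\label{game}
Let $\mu=1/(4\ee)$ and $v_0=v_1\in\mathcal C$. There is an absolute constant $C$ such that
$$\sum_{n\geq1}\gap(v_n)^4\leq C(\ln d)^3.$$
Consequently, at most $C(\ln d)^3\epsilon^{-4}$ iterates have a duality gap exceeding $\epsilon>0$, and $\frac1n\sum_{j=1}^n\gap(v_j)\leq C^{1/4}(\ln d)^{3/4}n^{-1/4}$.
\end{theorem}
\begin{proof}
We have $\|Mb\|_q\leq d^{1/q}\|b\|_1\leq d^{2/q}\|b\|_p=\ee\|b\|_p$, and likewise for $M^\top$. So we may take $L=\ee$ and $\kappa=\frac14$. Points of $\mathcal C$ have norm at most $\sqrt2$. Hence $\|y_n\|\leq\sqrt2q$ and $s_1(z)=D_g(z,v_1)\leq4q$, and \eqref{Sigma} gives $\Sigma\leq16q$. Lemma \ref{sum} with $\beta=0$ and $K=3q$ yields $\sum_n\err(v_n)^4\leq Cq^3$.

Let $v,v'\in\mathcal C$ and $u^*\in\A u+N_{\mathcal C}u$. Since $\A$ is skew,
$$\langle\A v,v-v'\rangle=\langle\A u,u-v'\rangle+\langle\A u-\A v,v'\rangle\leq2\sqrt2\|u^*\|+\sqrt2\,\ee\|u-v\|.$$
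Thus $\gap(v)\leq7\err(v)$, which proves the first assertion. The other two follow from the inequalities of Markov and H\"older.
\end{proof}

Theorem \ref{game} concerns the strategies actually played, rather than their averages, and involves no condition number of the game. With the entropy kernel, the worst-case mean of the first $n$ duality gaps is $\Omega(1/\ln n)$ already for $2\times2$ games \cite[Theorem 1]{Cai}. With the Euclidean kernel the standard bound has order $n^{-1/2}$, but it contains the spectral norm of $M$, which can be as large as $d$.

\section{Conclusions}\label{Se6}
\noindent We have determined the best-iterate accuracy of the Bregman forward-reflected-backward method. Its backward error is $\mathcal O(n^{-1/4})$ for every kernel satisfying Assumption \ref{ass1}. In $L^p$, $1<p<2$, the backward error is $\mathcal O(n^{-p/4})$ and the residual is $\mathcal O(n^{-(p-1)/p})$. Skew linear operators show that all three rates are exact in the worst case. Our upper bounds give no rate for the last iterate. We also leave open the exact exponent of the residual when $\B$ is a normal cone operator, and whether the single slow orbit of Remark \ref{single} has a counterpart in $L^p$ itself.

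\end{document}
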